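\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\def\mb{\mathbb}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\begin{document}
\sloppy
\title{\LARGE \bf Exact Robust Stability Conditions for Discrete-time Integral Resonant Control with Monotone Sensor and Actuator Nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A discrete-time integral resonant controller with parameters $\Gamma>0$ and $D<0$ is known to stabilize a minimal linear negative imaginary (NI) plant $G(z)$ with no pole at $z=1$ if $-2\Gamma^{-1}<D<-G(1)$. We study this loop with a static nonlinearity in each sensor and each actuator. For nonlinearities with positive slope bounds, we give necessary and sufficient conditions for global asymptotic stability with all damped multivariable NI plants of a given positive definite DC gain. In the scalar case they read $-(1+\sqrt{a/b})\Gamma^{-1}\leq D<-bG(1)$, where $a$ and $b$ are the products of the lower and of the upper slope bounds. With strict inequalities, undamped plants are also covered. For sector-bounded monotone nonlinearities, such as saturation and rounding, the exact factor in front of $\Gamma^{-1}$ is one. For the linear loop, we enlarge the known region by an amount that is optimal for a given level of damping.
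\end{abstract}

\section{INTRODUCTION}
Lightly damped modes limit the speed of nanopositioners and other flexible structures, and feedback is widely used to suppress them. When forces and displacements are collocated, such a structure is negative imaginary (NI) \cite{lanzon,petersen}. Stability under positive feedback can then be certified from the DC gain, with no knowledge of the resonance frequencies. Integral resonant control (IRC) \cite{aphale} exploits this fact using only an integrator gain $\Gamma$ and a feedthrough matrix $D$.

A discrete-time NI property that is inherited under zero-order hold (ZOH) sampling was defined in \cite{zoh}. On this basis, Shi, Khodabakhshi, Biswas, Petersen and Moheimani \cite{irc} constructed a discrete-time IRC. Their main theorem states that it asymptotically stabilizes a minimal linear NI plant $G(z)$ with no pole at $z=1$ whenever
\begin{equation}\label{eq:old}
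-2\Gamma^{-1}<D<-G(1).
\end{equation}
This is a sufficient condition for a linear loop. In hardware, amplifiers saturate and positions are measured in counts; the sensor in \cite{irc} has a step of $6\,\mathrm{nm}$. We will see that (\ref{eq:old}) does not exclude limit cycles caused by either effect.

Several lines of work address nonlinearities in NI loops. Absolute stability of a continuous-time NI system under static nonlinear feedback is treated in \cite{dey,comment,manchester}. The discrete-time interconnection theorems of \cite{zoh} allow nonlinear controllers, but take the NI property of the controller and the definiteness of a Lyapunov function as hypotheses. Stability under hybrid integrator-gain controllers is established in \cite{higs,multihigs}. Necessary conditions for robust stability against a class of NI plants are given in \cite{converse} for linear continuous-time systems. Outside NI theory, there are sufficient criteria for integral control with nonlinearities \cite{coughlan}, and a given plant can be tested using multipliers \cite{oshea}, although that test can fail on stable systems \cite{kharitenko}. To our knowledge, these results do not determine which IRC parameters tolerate nonlinear sensors and actuators.

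In this article, we determine these parameters for static nonlinearities that act channel by channel and vanish at zero. Our contributions are the following: a) For nonlinearities with positive slope bounds, we prove global exponential stability under conditions that contain (\ref{eq:old}) as a special case (Theorem \ref{thm:suff}). For the linear loop, they are strictly weaker than (\ref{eq:old}) whenever the plant is damped and $G(1)>0$ (Corollary \ref{cor:linear}); b) For the same nonlinearities, we characterize all pairs $\Gamma>0$, $D<0$ that stabilize every damped NI plant with a given positive definite DC gain (Theorem \ref{thm:exact}); c) We obtain the corresponding characterization for sector-bounded monotone nonlinearities, which may be discontinuous (Theorem \ref{thm:mono}). The necessity statements concern robustness over a class of plants. An individual plant may tolerate a larger gain.

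Section \ref{sec:pre} recalls the required material from \cite{zoh,irc}. Sections \ref{sec:suff} and \ref{sec:nec} prove sufficiency and necessity for slope-restricted nonlinearities. Section \ref{sec:mono} treats saturation and quantization. Section \ref{sec:ex} gives two examples, and Section \ref{sec:con} concludes.

Notation: $A^T$ and $A^*$ are the transpose and conjugate transpose of $A$, and $j=\sqrt{-1}$. Inequalities between symmetric or Hermitian matrices refer to definiteness. The Euclidean norm is $\|\cdot\|$, and $\|x\|_P^2=x^TPx$. The $i$-th entries of vectors $\xi$ and $v_k$ are $\xi_i$ and $v_{k,i}$. The slopes of a scalar function are its difference quotients. The word ``between'' includes the endpoints.

\section{PRELIMINARIES}\label{sec:pre}
\subsection{Discrete-time NI systems}
\begin{definition}\cite{zoh}
A system $x_{k+1}=f(x_k,u_k)$, $y_k=g(x_k)$ is NI if some continuous positive definite function $V$ satisfies
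\begin{equation*}
V(x_{k+1})-V(x_k)\leq u_k^T(y_{k+1}-y_k)
\end{equation*}
for all states and inputs. Replacing the output of an NI system by $g(x_{k+1})$ gives a step-advanced NI (SANI) system.
\end{definition}

Our plants have the form
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,
\end{equation}
with $x_k\in\mb R^n$, $u_k,y_k\in\mb R^p$ and $G(z)=C(zI-A)^{-1}B$.

\begin{lemma}\label{lem:lmi}\cite[Theorem 3]{zoh}
Let $\det(I-A)\neq0$ and $P>0$. The system (\ref{eq:plant}) is NI with $V(x)=\frac12\|x\|_P^2$ if and only if $A^TPA\leq P$ and $C=B^T(I-A)^{-T}P$.
\end{lemma}

\begin{definition}
An \emph{NI plant} is a minimal system (\ref{eq:plant}) with $\det(I-A)\neq0$ that satisfies the conditions of Lemma \ref{lem:lmi} for some $P>0$. It has \emph{contraction factor} $r\in(0,1]$ if this $P$ can be chosen with $A^TPA\leq r^2P$. It is \emph{damped} if it has a contraction factor $r<1$.
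\end{definition}

Every NI plant has contraction factor $1$. We write
\begin{equation*}
\sigma=\frac{1-r}{1+r},\qquad X=(I-A)^{-1}B=P^{-1}C^T,
\end{equation*}
so that $G(1)=CX=X^TPX$.

\begin{remark}\label{rem:zoh}
Consider a continuous-time NI system $(A_c,B_c,C)$ with $A_c^TP+PA_c\leq0$ and $B_c=-A_cP^{-1}C^T$. Its ZOH samples satisfy $B=(I-A)P^{-1}C^T$. If $A_c$ is Hurwitz and $x\neq0$, then $\|e^{A_ct}x\|_P^2$ is analytic, nonincreasing and tends to zero, so it is strictly decreasing. Hence every minimal ZOH sample of such a system is a damped NI plant.
\end{remark}

\subsection{Discrete-time integral resonant controller}
Throughout, $\Gamma>0$ and $D<0$ are real symmetric matrices and $E:=-D$. We consider the controller
\begin{subequations}\label{eq:irc}
\begin{align}
v_{k+1}&=(I+\Gamma D)v_k+\Gamma\phi(y_k),\\
u_k&=\psi(v_{k+1}).
\end{align}
\end{subequations}
The sensor map $\phi$ and the actuator map $\psi$ act entrywise through scalar functions $\phi_i,\psi_i$ with $\phi_i(0)=\psi_i(0)=0$. The \emph{closed loop} is the system (\ref{eq:plant}), (\ref{eq:irc}) with state $(x_k,v_k)$. When $\phi$ and $\psi$ are the identity, (\ref{eq:irc}) is the IRC of \cite{irc}, and \cite[Theorem 1]{irc} gives asymptotic stability for every NI plant satisfying (\ref{eq:old}).

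We put $u_{-1}=\psi(v_0)$, $\xi_k=v_{k+1}-v_k$ and $\delta_k=u_k-u_{k-1}$. The state equation of the controller is equivalent to
\begin{equation}\label{eq:inv}
\phi(y_k)=Ev_k+\Gamma^{-1}\xi_k,
\end{equation}
and its steady-state characteristic is $h(y):=\psi(E^{-1}\phi(y))$.

\section{DISCRETE-TIME IRC WITH SLOPE-RESTRICTED NONLINEARITIES}\label{sec:suff}
Fix finite bounds $0<\underline\alpha_i\leq\overline\alpha_i$ and $0<\underline\beta_i\leq\overline\beta_i$. Let $\mathcal S$ be the class of pairs $(\phi,\psi)$ for which $\phi_i$ has slopes in $[\underline\alpha_i,\overline\alpha_i]$ and $\psi_i$ has slopes in $[\underline\beta_i,\overline\beta_i]$. Define
\begin{gather*}
a_i=\underline\alpha_i\underline\beta_i,\qquad b_i=\overline\alpha_i\overline\beta_i,\qquad \Lambda=\diag(b_i),\\
m_i=\underline\beta_i/\overline\alpha_i,\qquad M_i=\overline\beta_i/\underline\alpha_i,
\end{gather*}
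so that $m_i/M_i=a_i/b_i$. Channel $i$ is \emph{uncertain} if $a_i<b_i$. We assume that the remaining channels are calibrated, so that all four bounds equal one, and we call them \emph{ideal}.

With $\ell_i(s)=\min\{m_is,M_is\}$, define $J=\sum_{i=1}^pJ_i$ on $\mb R^p$ by
\begin{equation}\label{eq:J}
J_i(\xi)=\int_0^1\ell_i\Big(\xi_i\big[(\Gamma^{-1}+tD)\xi\big]_i\Big)\,dt.
\end{equation}
The function $J$ is continuous and homogeneous of degree two. If all channels are ideal, then $J(\xi)=\frac12\xi^T(2\Gamma^{-1}+D)\xi$. Our results involve three conditions:
\begin{itemize}
\item[] (C1) $D_{il}=0$ whenever channel $i$ is uncertain and $l\neq i$;
\item[] (C2) $J(\xi)\geq0$ for all $\xi\in\mb R^p$;
\item[] (C3) $D<-\Lambda^{1/2}G(1)\Lambda^{1/2}$.
\end{itemize}
Under (C1), $E$ commutes with $\Lambda$, and (C3) is equivalent to
\begin{equation}\label{eq:R}
R:=\Lambda^{-1}E-G(1)>0.
\end{equation}

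We first construct a storage function for the controller. As in the theory of counterclockwise systems \cite{angeli}, it is an area associated with the steady-state characteristic. Assume (C1) and let $(\phi,\psi)\in\mathcal S$. On the ideal channels, $h^{-1}(u)=\phi^{-1}(E\psi^{-1}(u))$ is multiplication by the corresponding symmetric block of $E$. On an uncertain channel, it is a scalar function of $u_i$ with slopes in $[E_{ii}/b_i,E_{ii}/a_i]$. Hence $h^{-1}=\nabla S$ for a $C^1$ function $S$ with $S(0)=0$, and
\begin{gather}
u^Th^{-1}(u)\geq u^T\Lambda^{-1}Eu,\label{eq:sector}\\
\tfrac12u^T\Lambda^{-1}Eu\leq S(u)\leq\tfrac12u^T\diag(a_i)^{-1}Eu.\label{eq:Sbounds}
\end{gather}
The energy dissipated by the controller in one step is
\begin{equation}\label{eq:d}
d_k:=y_k^T\delta_k-S(u_k)+S(u_{k-1}).
\end{equation}

\begin{lemma}\label{lem:sani}
Suppose (C1) holds and $(\phi,\psi)\in\mathcal S$. Then $d_k\geq J(\xi_k)$ for all $v_k$ and $y_k$. In particular, if (C2) also holds, then (\ref{eq:irc}) is an SANI system with storage function $S(\psi(v))$.
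\end{lemma}
\begin{IEEEproof}
Write $\xi=\xi_k$. The path $t\mapsto\psi(v_k+t\xi)$, $t\in[0,1]$, is Lipschitz and joins $u_{k-1}$ to $u_k$. Since $\nabla S(\psi(v))=\phi^{-1}(Ev)$,
\begin{equation*}
d_k=\int_0^1\big[y_k-\phi^{-1}(E(v_k+t\xi))\big]^T\frac{d}{dt}\psi(v_k+t\xi)\,dt.
\end{equation*}
By (\ref{eq:inv}), the $i$-th entry of the bracket is $[(\Gamma^{-1}+tD)\xi]_i/\alpha$ for some $\alpha\in[\underline\alpha_i,\overline\alpha_i]$ depending on $t$. For almost every $t$, the $i$-th entry of the derivative is $\beta\xi_i$ for some $\beta\in[\underline\beta_i,\overline\beta_i]$. As $\beta/\alpha\in[m_i,M_i]$, their product is at least the integrand in (\ref{eq:J}).
\end{IEEEproof}

We next combine $S$ with the energy of the plant. Let $f_k=x_k-Xu_{k-1}$ and
\begin{equation}\label{eq:W}
W_k=\frac1{2r}\|f_k\|_P^2+S(u_{k-1})-\frac12u_{k-1}^TG(1)u_{k-1}.
\end{equation}
For $r=1$, this equals $\frac12\|x_k\|_P^2+S(u_{k-1})-y_k^Tu_{k-1}$, which is the form of Lyapunov function used in \cite{zoh,irc}. The weight $1/r$ lets us make use of the damping in the plant.

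\begin{lemma}\label{lem:energy}
Consider an NI plant with contraction factor $r$. For any function $S\colon\mb R^p\to\mb R$ and any input sequence, the quantities (\ref{eq:d}) and (\ref{eq:W}) satisfy
\begin{equation*}
W_{k+1}-W_k\leq-d_k-\frac\sigma2\delta_k^TG(1)\delta_k.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Since $B=(I-A)X$, we have
\begin{equation}\label{eq:f}
f_{k+1}=A(f_k-X\delta_k).
\end{equation}
Put $f=f_k$ and $g=X\delta_k$. Then $\|g\|_P^2=\delta_k^TG(1)\delta_k$ and $f^TPg=(y_k-G(1)u_{k-1})^T\delta_k$. The last two terms of (\ref{eq:W}) therefore have total increment $f^TPg-\frac12\|g\|_P^2-d_k$. Using (\ref{eq:f}),
\begin{align*}
2(&W_{k+1}-W_k+d_k)\\
&\leq r\|f-g\|_P^2-\tfrac1r\|f\|_P^2+2f^TPg-\|g\|_P^2\\
&=-\tfrac{1-r^2}{r}\big\|f-\tfrac r{1+r}g\big\|_P^2-\sigma\|g\|_P^2,
\end{align*}
and the claim follows.
\end{IEEEproof}

\begin{theorem}\label{thm:suff}
Consider an NI plant with contraction factor $r\in(0,1]$. Suppose (C1) and (C3) hold, and
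\begin{equation}\label{eq:strict}
J(\xi)+\frac\sigma2\xi^TKG(1)K\xi>0
\end{equation}
for all $\xi\neq0$ and all diagonal $K$ with $K_{ii}\in[\underline\beta_i,\overline\beta_i]$. Then the closed loop is globally exponentially stable, uniformly over $(\phi,\psi)\in\mathcal S$. Condition (\ref{eq:strict}) holds for every NI plant if $J$ is positive definite, and for every damped NI plant with $G(1)>0$ if (C2) holds.
\end{theorem}
\begin{IEEEproof}
The last sentence is immediate. Below, all constants, including those in $O(\cdot)$, are independent of $k$, the solution and the pair $(\phi,\psi)$.

By (\ref{eq:R}), (\ref{eq:Sbounds}) and the slope bounds on $\psi$, the quantity $W_k$ lies between two positive multiples of $\|x_k\|^2+\|v_k\|^2$. Also, $\delta_k=K\xi_k$ for some $K$ as in the statement. Lemmas \ref{lem:sani} and \ref{lem:energy}, together with (\ref{eq:strict}), homogeneity and compactness, give $c_1>0$ such that
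\begin{equation}\label{eq:decrease}
W_{k+1}-W_k\leq-c_1\|\xi_k\|^2.
\end{equation}

Fix $k$ and let $\varepsilon=\max_{k\leq l\leq k+n}\|\xi_l\|$. We show that $(x_k,v_k)=O(\varepsilon)$. For $k\leq l<k+n$, we have $u_{l+1}-u_l=O(\varepsilon)$. Moreover, (\ref{eq:inv}) gives
\begin{equation*}
\phi(y_{l+1})-\phi(y_l)=E\xi_l+\Gamma^{-1}(\xi_{l+1}-\xi_l),
\end{equation*}
so $y_{l+1}-y_l=O(\varepsilon)$. The increments of $x$, $u$ and $y$ satisfy (\ref{eq:plant}). Hence observability yields $x_{k+1}-x_k=O(\varepsilon)$. Since $x_{k+1}-x_k=(A-I)(x_k-Xu_k)$, we obtain
\begin{equation}\label{eq:near}
x_k-Xu_k=O(\varepsilon).
\end{equation}
Let $q=h(y_k)$. By (\ref{eq:inv}), $E^{-1}\phi(y_k)-v_{k+1}=O(\varepsilon)$, so $q-u_k=O(\varepsilon)$. Multiplying (\ref{eq:near}) by $C$ then gives $y_k-G(1)q=O(\varepsilon)$. According to (\ref{eq:sector}),
\begin{equation*}
q^TRq\leq q^T(y_k-G(1)q),
\end{equation*}
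and $R>0$ implies $q=O(\varepsilon)$. It follows in turn that $u_k$, $x_k$, $v_{k+1}$ and $v_k$ are $O(\varepsilon)$.

Thus $W_k=O(\varepsilon^2)$. Summing (\ref{eq:decrease}) over $n+1$ steps gives $W_{k+n+1}\leq W_k-c_1\varepsilon^2\leq(1-c_2)W_k$ for some $c_2\in(0,1)$. As $W_k$ is nonincreasing, exponential stability follows.
\end{IEEEproof}

With ideal channels and $r=1$, Theorem \ref{thm:suff} reduces to \cite[Theorem 1]{irc}. For $r<1$, it gives a larger region, and this region is optimal.

\begin{corollary}\label{cor:linear}
Let $\phi$ and $\psi$ be the identity, $G_0>0$ and $r\in(0,1]$. The closed loop is asymptotically stable for every NI plant with contraction factor $r$ and $G(1)=G_0$ if and only if
\begin{equation}\label{eq:linear}
-2\Gamma^{-1}-\frac{1-r}{1+r}G_0<D<-G_0.
\end{equation}
\end{corollary}
\begin{IEEEproof}
Sufficiency is Theorem \ref{thm:suff}. For necessity, take $P=I$ and $B=(I-A)C^T$. If $r<1$, let $A=rI$ and $C=G_0^{1/2}$, so that $G(z)=\frac{1-r}{z-r}G_0$. If $r=1$, let $A=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$ and $C=[G_0^{1/2}\ \ 0]$, so that $G(z)=\frac{z+1}{z^2+1}G_0$. In both cases the plant is in the stated class and $G(-1)=-\sigma G_0$.

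For real $z$ with $|z|\geq1$, consider the symmetric matrix
\begin{equation*}
\Xi(z)=(z-1)\Gamma^{-1}-D-zG(z).
\end{equation*}
A nonzero null vector $v_0$ would give a closed-loop solution with $v_k=z^kv_0$. Hence stability makes $\Xi(z)$ nonsingular. Since $\Xi(z)/z\to\Gamma^{-1}>0$ as $z\to\pm\infty$, continuity gives $\Xi(1)>0$ and $\Xi(-1)<0$. These two inequalities are (\ref{eq:linear}).
\end{IEEEproof}

\section{NECESSITY OF THE CONDITIONS}\label{sec:nec}
We now show that a failure of (C1) or (C2) produces an oscillation, whatever the DC gain of the plant. Let $\theta=\pi/N$ for an integer $N\geq2$, and let $\zeta=e^{j\theta}$. We look for periodic solutions of the controller equations (\ref{eq:irc}) with
\begin{equation}\label{eq:sin}
y_k=\re(\hat y\zeta^k),\qquad u_{k-1}=\psi(v_k)=\re(\hat q\zeta^k),
\end{equation}
where $\hat y,\hat q\in\mb C^p$. The mean value of $u_k^T(y_{k+1}-y_k)$ is then $\Pi/2$, where
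\begin{equation}\label{eq:Pi}
\Pi:=\re\big[(1-\bar\zeta)\hat q^*\hat y\big].
\end{equation}
The first lemma supplies a plant that closes the loop. Choosing a destabilizing NI plant by its value at one frequency is the approach of \cite{converse}; here we also prescribe the DC gain.

\begin{lemma}\label{lem:plant}
Suppose (\ref{eq:irc}) has a periodic solution satisfying (\ref{eq:sin}) with $\Pi>0$. Then for every $G_0>0$, there is a damped NI plant with $G(1)=G_0$ for which it extends to a nonconstant periodic solution of the closed loop.
\end{lemma}
\begin{IEEEproof}
Let $\hat u=\zeta\hat q$. It suffices to find such a plant with $G(\zeta)\hat u=\hat y$, since we can then take $x_k=\re[(\zeta I-A)^{-1}B\hat u\zeta^k]$. The solution is nonconstant because $\hat y\neq0$.

Put $e=\hat u/\|\hat u\|$, $g=(\zeta-1)\hat y/\|\hat u\|$, $\mu=e^*g$ and $g_\perp=g-\mu e$. Then $\re\mu=\Pi/\|\hat u\|^2>0$. The matrix $Z=\mu I+g_\perp e^*-eg_\perp^*$ satisfies $Z+Z^*>0$ and $Z\hat u=(\zeta-1)\hat y$. We will achieve $(\zeta-1)G(\zeta)=Z$.

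For $c\in\mb C^p$ and $|\lambda|<1$ with $\im\lambda>0$, define
\begin{equation*}
G_{\lambda,c}(z)=\frac{1-\lambda}{z-\lambda}cc^*+\frac{1-\bar\lambda}{z-\bar\lambda}\bar cc^T.
\end{equation*}
This has the real realization
\begin{equation*}
A=\begin{bmatrix}\re\lambda&\im\lambda\\-\im\lambda&\re\lambda\end{bmatrix},\quad C=\sqrt2\begin{bmatrix}\re c&\im c\end{bmatrix},
\end{equation*}
with $B=(I-A)C^T$ and $A^TA=|\lambda|^2I$. In a nonzero finite sum of such terms, the vectors $c$ belonging to the same $\lambda$ can be made linearly independent by refactoring $\sum cc^*$. The block diagonal realization of the sum is then minimal by the eigenvector test. Hence the sum is a damped NI plant with $P=I$.

The pairs $(G(1),(\zeta-1)G(\zeta))$ obtained from these sums form a convex cone $\mathcal K$ in the real vector space of pairs of a real symmetric and a complex matrix. Its closure contains the following points.
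\begin{enumerate}
\item Taking $c$ real and $\lambda\to1$ gives $(2cc^T,0)$.
\item Let $\re\omega>0$ and $\lambda=\zeta(1-\varepsilon/\omega)$, which is admissible for small $\varepsilon>0$. As $\varepsilon\to0$, the pair belonging to $\varepsilon G_{\lambda,c}$ tends to $(0,|1-\zeta|^2\omega cc^*)$.
\end{enumerate}
By closedness, $(0,\omega cc^*)$ is in the closure also when $\re\omega=0$. Applying the spectral theorem to Hermitian and skew-Hermitian parts, we see that the closure contains every $(G',Z')$ with $G'\geq0$ and $Z'+Z'^*\geq0$. Thus $(G_0,Z)$ is interior to the closure of $\mathcal K$. A finite-dimensional convex set and its closure have the same interior \cite[Theorem 6.3]{rockafellar}, so $(G_0,Z)\in\mathcal K$.
\end{IEEEproof}

Each block $A$ above equals $e^{A_c}$ for a real $A_c$ with $A_c+A_c^T=2\log|\lambda|\,I<0$. By Remark \ref{rem:zoh}, the plant in Lemma \ref{lem:plant} is therefore a ZOH sample of an asymptotically stable continuous-time NI system.

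The second lemma supplies nonlinearities that map one sampled sinusoid exactly to another. It is a form of the construction of Seiler and Carrasco \cite{seiler}.

\begin{lemma}\label{lem:interp}
Let $\nu=e^{\pm j\theta/2}$, let $\mu_0,\mu_1$ be real with $\mu_0\mu_1>0$, and let $s_0,s_1>0$. There is an odd piecewise linear function with slopes between $s_0$ and $s_1$ that maps $\re[(\mu_0+\mu_1\nu)\zeta^k]$ to $\re[(s_0\mu_0+s_1\mu_1\nu)\zeta^k]$ for every integer $k$.
\end{lemma}
\begin{IEEEproof}
The prescribed points of the graph with indices $k$ and $l$ differ by $(\Delta_0+\Delta_1,\,s_0\Delta_0+s_1\Delta_1)$, where
\begin{align*}
\Delta_0&=-2\mu_0\sin\tfrac{(k-l)\theta}2\sin\tfrac{(k+l)\theta}2,\\
\Delta_1&=-2\mu_1\sin\tfrac{(k-l)\theta}2\sin\tfrac{(k+l\pm1)\theta}2.
\end{align*}
The sine has no zero strictly between consecutive multiples of $\theta/2=\pi/(2N)$, so $\Delta_0\Delta_1\geq0$. Hence any two points either coincide or are joined by a chord with slope between $s_0$ and $s_1$. The set of points is finite, and it is symmetric about the origin because $\zeta^N=-1$. Interpolate it linearly and extend with slope $s_0$.
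\end{IEEEproof}

\begin{theorem}\label{thm:exact}
Let $G_0>0$. The closed loop is globally asymptotically stable for every damped NI plant with $G(1)=G_0$ and every $(\phi,\psi)\in\mathcal S$ if and only if (C1)--(C3) hold with $G(1)=G_0$. If (C1) or (C2) fails, then one of these closed loops has a nonconstant periodic solution.
\end{theorem}
\begin{IEEEproof}
Sufficiency follows from Theorem \ref{thm:suff}. For necessity, we distinguish three cases. In the first two, we take $v_k=\re(\hat v\zeta^k)$. By (\ref{eq:inv}), the controller state equation then requires $\phi(y_k)=\re(\hat w\zeta^k)$, where
\begin{equation}\label{eq:w}
\hat w=E\hat v+(\zeta-1)\Gamma^{-1}\hat v.
\end{equation}

\emph{Case 1: (C1) fails.} Let $D_{il}\neq0$, where $i\neq l$ and $m_i<M_i$. Choose a linear pair in $\mathcal S$, with diagonal gains $K_\phi$ and $K_\psi$, such that $K=K_\psi K_\phi^{-1}$ has $K_{ii}\neq K_{ll}$. The real matrix $KE$ is not symmetric, so there is $\hat v\in\mb C^p$ with $\im(\hat v^*KE\hat v)<0$. With $\hat q=K_\psi\hat v$ and $\hat y=K_\phi^{-1}\hat w$, we have
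\begin{equation*}
\Pi=-\theta\im(\hat v^*KE\hat v)+O(\theta^2).
\end{equation*}
This is positive for large $N$, and Lemma \ref{lem:plant} applies.

\emph{Case 2: (C1) holds and (C2) fails.} Fix $\xi\in\mb R^p$ with $J(\xi)<0$. By continuity, we may assume that all $\xi_i\neq0$. Let $\eta=\Gamma^{-1}\xi$, and for each uncertain channel let $\tau_i=\eta_i/(E_{ii}\xi_i)$. The argument of $\ell_i$ in (\ref{eq:J}) is then $E_{ii}\xi_i^2(\tau_i-t)$. Call a channel \emph{active} if it is uncertain and $0<\tau_i<1$. For an active channel,
\begin{equation}\label{eq:Ji}
J_i(\xi)=\tfrac12E_{ii}\xi_i^2\big[m_i\tau_i^2-M_i(1-\tau_i)^2\big].
\end{equation}
For any other channel, $\ell_i$ acts in (\ref{eq:J}) as multiplication by a constant $\kappa_i\in\{m_i,M_i\}$, so
\begin{equation}\label{eq:Ji2}
J_i(\xi)=\kappa_i\xi_i\big[\eta_i-\tfrac12(E\xi)_i\big].
\end{equation}
We choose
\begin{equation*}
\hat v_i=\begin{cases}\xi_i(1-\tau_i)+\xi_i\tau_ie^{-j\theta/2},&i\text{ active},\\ \xi_i,&\text{otherwise}.\end{cases}
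\end{equation*}
Since $\hat v=\xi+O(\theta)$, (\ref{eq:w}) gives $\hat w=E\hat v+j\theta\eta+O(\theta^2)$. We now select $\phi_i$ and $\psi_i$, and compute the contribution $\Pi_i$ of channel $i$ to (\ref{eq:Pi}).

Suppose $i$ is not active. Take admissible linear functions $\phi_i(s)=\alpha s$ and $\psi_i(s)=\beta s$ with $\beta/\alpha=\kappa_i$. By (C1), $(E\hat v)_i=(E\xi)_i$. Since $1-\bar\zeta=j\theta+\theta^2/2+O(\theta^3)$, (\ref{eq:Ji2}) gives
\begin{equation*}
\Pi_i=\kappa_i\xi_i\re[(1-\bar\zeta)\hat w_i]=-\theta^2J_i(\xi)+O(\theta^3).
\end{equation*}

Suppose $i$ is active. Lemma \ref{lem:interp} provides an admissible $\psi_i$ for which
\begin{equation*}
\hat q_i=\overline\beta_i\xi_i(1-\tau_i)+\underline\beta_i\xi_i\tau_ie^{-j\theta/2}.
\end{equation*}
By (C1), $\hat w_i=E_{ii}\xi_i(1+j\tau_i\theta/2)+O(\theta^2)$. Write $\hat w_i=\mu_0+\mu_1e^{j\theta/2}$ with $\mu_0,\mu_1$ real. Comparing imaginary and real parts gives
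\begin{equation*}
\mu_1=E_{ii}\xi_i\tau_i+O(\theta),\quad\mu_0=E_{ii}\xi_i(1-\tau_i)+O(\theta).
\end{equation*}
Hence $\mu_0\mu_1>0$ for large $N$. We apply Lemma \ref{lem:interp} with $s_0=1/\underline\alpha_i$ and $s_1=1/\overline\alpha_i$, and take the inverse of the resulting function as $\phi_i$. This $\phi_i$ is admissible, and
\begin{equation*}
\hat y_i=\mu_0/\underline\alpha_i+(\mu_1/\overline\alpha_i)e^{j\theta/2}.
\end{equation*}
The numbers $1-\bar\zeta$, $(1-\bar\zeta)e^{j\theta/2}$ and $(1-\bar\zeta)\zeta$ have real parts $1-\cos\theta$, $0$ and $\cos\theta-1$, respectively. Therefore, by (\ref{eq:Ji}),
\begin{align*}
\Pi_i&=(1-\cos\theta)\,\xi_i\big[M_i(1-\tau_i)\mu_0-m_i\tau_i\mu_1\big]\\
&=-\theta^2J_i(\xi)+O(\theta^3).
\end{align*}
For every large $N$, we thus have a pair in $\mathcal S$ and an exact periodic solution of (\ref{eq:irc}) of the form (\ref{eq:sin}), with $\Pi=-\theta^2J(\xi)+O(\theta^3)>0$. Lemma \ref{lem:plant} applies again.

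\emph{Case 3: (C1) and (C2) hold and (C3) fails.} Take any damped NI plant with $G(1)=G_0$, and let $\phi_i(s)=\overline\alpha_is$ and $\psi_i(s)=\overline\beta_is$. Then $S(u)=\frac12u^T\Lambda^{-1}Eu$. Start from $x_0=Xq$ and $v_0=\psi^{-1}(q)$, so that $W_0=\frac12q^TRq$. If $q$ can be chosen with $q^TRq<0$, then Lemmas \ref{lem:sani} and \ref{lem:energy} give $W_k\leq W_0<0$, and the solution does not tend to zero. Otherwise, $Rq=0$ for some $q\neq0$. Then $h^{-1}(q)=G_0q$, and the initial state is a nonzero equilibrium.
\end{IEEEproof}

For a decentralized IRC, the conditions have the same shape as (\ref{eq:old}).

\begin{corollary}\label{cor:diag}
Let $\Gamma$ and $D$ be diagonal, and let $\Theta=\diag(\sqrt{a_i/b_i})$. Then (C1)--(C3) are equivalent to
\begin{equation}\label{eq:diag}
-(I+\Theta)\Gamma^{-1}\leq D<-\Lambda^{1/2}G(1)\Lambda^{1/2}.
\end{equation}
If both inequalities hold strictly for an NI plant, damped or not, then the closed loop is globally exponentially stable for all $(\phi,\psi)\in\mathcal S$.
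\end{corollary}
\begin{IEEEproof}
Condition (C1) holds, and $J_i$ depends only on $\xi_i$. Let $\tau_i=1/(\Gamma_{ii}E_{ii})$ and $\xi_i\neq0$. If $\tau_i\geq1$, then $J_i>0$. Otherwise $J_i$ is given by (\ref{eq:Ji}), so it has the sign of
\begin{equation*}
\sqrt{m_i/M_i}-(1-\tau_i)/\tau_i=1+\sqrt{a_i/b_i}-\Gamma_{ii}E_{ii}.
\end{equation*}
Thus the first inequality in (\ref{eq:diag}) is (C2), and its strict form says that $J$ is positive definite. Now apply Theorem \ref{thm:suff}.
\end{IEEEproof}

\begin{remark}
Let $p=1$, $D<-bG(1)$ and $1+\sqrt{a/b}<\Gamma|D|<2$. Every linear pair in $\mathcal S$ gives a stable loop by (\ref{eq:old}), since its gains can be absorbed into the plant. The oscillations found in Theorem \ref{thm:exact} in this range therefore cannot be detected by testing constant gains.
\end{remark}

\begin{remark}
For $p=1$ and an ideal sensor, $d_k$ is a linear combination of the two Bregman distances between $v_k$ and $v_{k+1}$ generated by a primitive of $\psi$. The number $\sqrt{a/b}$ plays the part of the symmetry coefficient in the step-size bound of \cite{bauschke}.
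\end{remark}

\section{SATURATION AND QUANTIZATION}\label{sec:mono}
Saturation has no positive lower slope bound, and a quantizer has no upper one. Let $\mathcal M$ be the class of pairs for which $\phi_i$ and $\psi_i$ are nondecreasing, possibly discontinuous, and satisfy
\begin{equation*}
|\phi_i(s)|\leq\overline\alpha_i|s|,\qquad|\psi_i(s)|\leq\overline\beta_i|s|.
\end{equation*}
We keep $b_i=\overline\alpha_i\overline\beta_i>0$ and $\Lambda=\diag(b_i)$. Unit saturation satisfies such a bound with constant $1$. Rounding to the nearest multiple of any step size satisfies it with constant $2$.

\begin{theorem}\label{thm:mono}
Let $G_0>0$. The closed loop is globally asymptotically stable for every damped NI plant with $G(1)=G_0$ and every $(\phi,\psi)\in\mathcal M$ if and only if $\Gamma$ and $D$ are diagonal and
\begin{equation}\label{eq:mono}
-\Gamma^{-1}\leq D<-\Lambda^{1/2}G_0\Lambda^{1/2}.
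\end{equation}
These conditions also give global asymptotic stability for undamped NI plants with $G(1)=G_0$, for those pairs in $\mathcal M$ in which $\phi$ is the identity and each $\psi_i$ is continuous and vanishes only at zero.
\end{theorem}
\begin{IEEEproof}
\emph{Necessity.} The class $\mathcal M$ contains the class $\mathcal S$ with $\underline\alpha_i=\overline\alpha_i$ and $\underline\beta_i=\varepsilon$, for all small $\varepsilon>0$. All channels are then uncertain. By Theorem \ref{thm:exact}, $D$ is diagonal and (C2) and (C3) hold. As $\varepsilon\to0$, we have $\ell_i(s)\to M_i\min\{0,s\}$. Hence (C2) forces $\xi_i[(\Gamma^{-1}+tD)\xi]_i\geq0$ for all $i$, $\xi$ and $t\in[0,1]$. At $t=1$, this means that $\Gamma^{-1}+D$ is diagonal and nonnegative.

\emph{Stability.} Now assume the conditions, so that $R>0$, and consider any NI plant with $G(1)=G_0$. With $\gamma_i=\Gamma_{ii}E_{ii}\in(0,1]$,
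\begin{equation}\label{eq:convex}
v_{k+1,i}=(1-\gamma_i)v_{k,i}+\gamma_i\phi_i(y_{k,i})/E_{ii}.
\end{equation}
Since $\psi_i$ is nondecreasing,
\begin{equation}\label{eq:between}
u_{k,i}\text{ lies between }u_{k-1,i}\text{ and }h_i(y_{k,i}),
\end{equation}
where $h_i(s)=\psi_i(\phi_i(s)/E_{ii})$.

As $h_i$ need not be invertible, we define the storage function by convex conjugation. Given $Y\geq0$, let $h_i^Y(s)$ equal $h_i(s)$ for $|s|\leq Y$ and $b_is/E_{ii}$ otherwise. This function is nondecreasing. Put
\begin{equation*}
H_i(s)=\int_0^sh_i^Y(t)\,dt,\qquad S_i(w)=\sup_s\{ws-H_i(s)\},
\end{equation*}
and $S(u)=\sum_iS_i(u_i)$. The bounds
\begin{equation*}
\frac{b_i}{2E_{ii}}\max\{|s|-Y,0\}^2\leq H_i(s)\leq\frac{b_i}{2E_{ii}}s^2
\end{equation*}
imply
\begin{equation}\label{eq:SY}
\frac{E_{ii}}{2b_i}w^2\leq S_i(w)\leq Y|w|+\frac{E_{ii}}{2b_i}w^2.
\end{equation}
The minimizers of the convex function $w\mapsto S_i(w)-sw$ are exactly the subgradients of $H_i$ at $s$ \cite[Theorem 23.5]{rockafellar}. For $|s|\leq Y$, they include $h_i(s)$. If $\|y_k\|\leq Y$, then (\ref{eq:between}) and convexity give
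\begin{equation}\label{eq:descent}
S_i(u_{k,i})-y_{k,i}u_{k,i}\leq S_i(u_{k-1,i})-y_{k,i}u_{k-1,i}
\end{equation}
for each $i$. Summing over $i$ gives $d_k\geq0$.

Fix a solution and a horizon $L$. Let $\varrho=\|x_0\|+\|v_0\|$ and take $Y=\max_{k\leq L}\|y_k\|$. By Lemma \ref{lem:energy}, (\ref{eq:SY}) and $R>0$,
\begin{equation*}
c_3\|x_k\|^2\leq W_k\leq W_0\leq c_4(\varrho^2+Y\varrho),\qquad k\leq L,
\end{equation*}
where $c_3,c_4>0$ are independent of $L$, $Y$ and the solution. Hence $c_3Y^2\leq c_4\|C\|^2(\varrho^2+Y\varrho)$, so $Y$ is at most a fixed multiple of $\varrho$. The same then holds for $\|x_k\|$ and, by (\ref{eq:convex}), for $\|v_k\|$. As $L$ is arbitrary, the origin is stable and all solutions are bounded. From now on we fix $Y>\sup_k\|y_k\|$, so that $W_k$ is nonnegative and nonincreasing for all $k$.

\emph{Convergence for damped plants.} Since $\sigma G_0>0$, Lemma \ref{lem:energy} gives $\delta_k\to0$. By (\ref{eq:f}) and $r<1$, we have $f_k\to0$, and hence $x_{k+1}-x_k=f_{k+1}-f_k+X\delta_k\to0$. Let $(\bar x,\bar v,\bar u)$ be the limit of $(x_k,v_k,u_{k-1})$ along a subsequence. Then $\bar x=X\bar u$. Along this subsequence, $y_{k-l}\to\bar y:=G_0\bar u$ for each fixed $l$. Iterating (\ref{eq:convex}) gives
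\begin{equation*}
v_{k,i}=(1-\gamma_i)^kv_{0,i}+\sum_{l=1}^k\gamma_i(1-\gamma_i)^{l-1}\frac{\phi_i(y_{k-l,i})}{E_{ii}}.
\end{equation*}
The weights decay geometrically and the outputs are bounded, so $\bar v_i$ lies between $0$ and $\overline\alpha_i\bar y_i/E_{ii}$. Also, $\bar u_i$ lies between $0$ and $\overline\beta_i\bar v_i$. Therefore
\begin{equation}\label{eq:limit}
\bar u^T\Lambda^{-1}E\bar u\leq\bar u^T\bar y=\bar u^TG_0\bar u.
\end{equation}
Since $R>0$, we get $\bar u=0$, and then $\bar x=0$ and $\bar v=0$. Thus the solution tends to zero.

\emph{Convergence for undamped plants.} Under the additional assumptions, the closed-loop map and $W$ are continuous in $(x,v)$. The set of limit points of the solution is therefore compact and forward invariant, and on it $W$ is constant and $\|Cx\|<Y$. Consider a solution in this set. By Lemma \ref{lem:energy}, equality holds in (\ref{eq:descent}). For $|s|<Y$, $H_i$ is differentiable at $s$, so $w\mapsto S_i(w)-sw$ has the unique minimizer $h_i(s)$ and is strictly monotone on each side of it. By (\ref{eq:between}), $\psi(v_k)$ is then a constant $\bar u$.

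Let $(\bar x,\bar v)$ be a limit point of the time averages of this solution. Averaging (\ref{eq:plant}) and (\ref{eq:inv}) gives $\bar x=X\bar u$ and $E\bar v=\bar y:=G_0\bar u$. Each set $\psi_i^{-1}(\bar u_i)$ is a closed interval, so $\psi(\bar v)=\bar u$. Hence $\bar u=h(\bar y)$, (\ref{eq:limit}) holds, and $\bar u=0$. It follows that $v_k\equiv0$, then that $y_k\equiv0$ by (\ref{eq:inv}), and finally that $x_k\equiv0$ by observability. The origin is thus the only limit point.
\end{IEEEproof}

Theorem \ref{thm:mono} halves the range of $\Gamma$ allowed by (\ref{eq:old}). Either of the two standard nonlinearities already causes this loss by itself.

\begin{theorem}\label{thm:cycle}
Let $p=1$, $1<\Gamma|D|<2$ and $G_0>0$. Suppose that either a) $\phi$ is the identity and $\psi$ is saturation at $\pm1$, or b) $\phi$ is rounding to the nearest integer and $\psi$ is the identity. Then for some damped NI plant with $G(1)=G_0$, the closed loop has a locally attracting orbit of period four.
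\end{theorem}
\begin{IEEEproof}
Let $\rho=\Gamma|D|-1\in(0,1)$, so that $v_{k+1}=-\rho v_k+\Gamma\phi(y_k)$. We use sequences that change sign after two steps. They have the form (\ref{eq:sin}) with $\zeta=j$, and (\ref{eq:Pi}) becomes $\Pi=-y_0\delta_0-y_1\delta_1$.

In case a), choose $v_0>1$, $v_1>v_0/\rho$ and $y_k=(v_{k+1}+\rho v_k)/\Gamma$. Then $\delta_0=0$, $\delta_1=-2$ and $\Pi=2(\rho v_1-v_0)/\Gamma>0$.

In case b), choose $y_0=\frac12+\varepsilon$ and $y_1=\frac12-\varepsilon$ with $0<\varepsilon<\rho/2$. Then $\phi(y_0)=1$ and $\phi(y_1)=0$, and the controller equation is solved by $v_1=\Gamma/(1+\rho^2)$ and $v_0=\rho v_1$. Thus $\delta_0=(1-\rho)v_1$, $\delta_1=-(1+\rho)v_1$ and $\Pi=(\rho-2\varepsilon)v_1>0$.

Lemma \ref{lem:plant} provides the plant in both cases. The nonlinearity is constant near each of its arguments on the orbit. Small deviations from the orbit therefore obey a block triangular linear system with diagonal blocks $A$ and $-\rho$, and they decay exponentially.
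\end{IEEEproof}

\section{EXAMPLES}\label{sec:ex}
\subsection{A Single Mode with a Saturating Actuator}
Sampling $\omega^2/(3(s^2+\omega^2))$ through a ZOH with period $T_s$, where $\cos\omega T_s=-1/4$, gives the undamped NI plant
\begin{equation*}
G(z)=\frac{5(z+1)}{12z^2+6z+12},\qquad G(1)=\frac13.
\end{equation*}
The parameters $D=-1$ and $\Gamma=3/2$ satisfy (\ref{eq:old}). With an ideal sensor and saturation at $\pm1$, however, the loop has the periodic solution
\begin{equation*}
\begin{array}{c|rrrr}
k&0&1&2&3\\\hline
v_k&1&2&-1&-2\\
u_k&1&-1&-1&1\\
y_k&5/3&0&-5/3&0
\end{array}
\end{equation*}
This is checked by substitution into $v_{k+1}=-\frac12v_k+\frac32y_k$ and $12y_{k+1}+6y_k+12y_{k-1}=5(u_k+u_{k-1})$. For the same $D$ and any $0<\Gamma\leq1$, Theorem \ref{thm:mono} gives global asymptotic stability.

\subsection{A Nanopositioner Controller}
The controller implemented in \cite{irc} has $D=-3$ and $\Gamma=0.01$, so the first inequality in (\ref{eq:mono}) holds. Suppose that the sensor rounds to the nearest count and the amplifier saturates with unit normalized slope. Then $b=2$. Theorem \ref{thm:mono} gives global asymptotic stability for every damped NI plant with $0<G(1)<3/2$, whatever the count size and the saturation level. This is a statement about NI models; the stage in \cite{irc} is NI only over a limited frequency range.

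\section{CONCLUSION}\label{sec:con}
We have characterized the discrete-time IRCs that stabilize all damped NI plants of a given positive definite DC gain through static, channelwise sensor and actuator nonlinearities. In the scalar case, the factor $2$ in the known condition becomes $1+\sqrt{a/b}$ for slope-restricted nonlinearities and $1$ for sector-bounded monotone ones. Beyond these values, some plant in the class oscillates, however small its DC gain. With ideal sensors and actuators, a known contraction factor enlarges the admissible region by exactly the term given in Corollary \ref{cor:linear}.

\end{document}
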